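# Feasibility of One-Row 2-Stage Stochastic IPs with Identical First Stage: Almost Linear Time for Few Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 2-stage stochastic integer programs with $n$ scenarios, one equation per scenario, identical first-stage blocks, matrix entries in $\{0,\dots,\Delta\}$, and no upper bounds on the variables. Jansen, Pirotton, Tutas and Wambsganz decide their feasibility in time $O(n\Delta^2\log\Delta)$, whereas a single scenario takes only $\tilde O(\Delta)$. We ask how many scenarios it takes to make the problem quadratic in $\Delta$.

For $n=o(\log\Delta/\log\log\log\Delta)$, we give a randomized algorithm with running time $\Delta^{1+o(1)}$. It rests on a structure theorem: up to a shift of $O(\Delta^{1+1/d}\log^2\Delta)$, every semigroup generated by positive integers at most $\Delta$ is a projection of the lattice points of a cone of dimension at most $d$. The exponent $1+1/d$ is optimal.

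For arbitrary $n$, we give a deterministic algorithm with running time $\tilde O(n\Delta+\Delta^2+\min\{n,\Delta\}\Delta^{3/2})$. Finally, a running time of $\Delta^{2-\varepsilon}n^{O(1)}$ would give an exponential speed-up for polynomial-size CNF-SAT of unrestricted clause width. This reduction uses only $2^{O((\log\log\Delta)^2)}$ scenarios.

**Keywords and phrases** 2-stage integer programming, numerical semigroup, unbounded subset sum, fine-grained complexity

## 1 Introduction

An integer linear program in standard form is feasible if $\mathcal Ax=b$ has a nonnegative integral solution. When $\mathcal A$ is a single row with entries in $\{1,\dots,\Delta\}$, this is the unbounded subset sum problem, which takes time $\tilde O(\Delta)$ [5, 14]. We study the cost of coupling several such equations.

### Two-stage programs with one row

Jansen, Pirotton, Tutas and Wambsganz [13] consider the system

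$$\begin{pmatrix}A&B_1&&\\ \vdots&&\ddots&\\ A&&&B_n\end{pmatrix}\begin{pmatrix}x^{(0)}\\ \vdots\\ x^{(n)}\end{pmatrix}=\begin{pmatrix}b_1\\ \vdots\\ b_n\end{pmatrix},\qquad x\in\mathbb Z_{\ge0}^{s+nt},\tag{♠}$$

where $A\in\mathbb Z_{\ge0}^{1\times s}$, $B_i\in\mathbb Z_{\ge0}^{1\times t}$ and $b\in\mathbb Z_{\ge 0}^n$. The rows are the *scenarios*, and $\Delta$ is the largest matrix entry. As in [13], we assume that zero entries and repeated entries have been removed from each block. A block thus has at most $\Delta$ columns.

Their feasibility algorithm scans $O(\Delta^2)$ values of $Ax^{(0)}$ and takes time $O(n\Delta^2\log\Delta)$. They also try residue tables, which settle one equation in near-linear time, but obtain no speed-up [13, Appendix E.4]. The known exponent of $\Delta$ therefore jumps from $1$ to $2$ when a second scenario is added. This suggests the following question.

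> *How many scenarios does it take to make the feasibility of (♠) quadratic in $\Delta$?*

### Our contribution

No constant number of scenarios suffices, and neither does an almost logarithmic number.

▶ **Theorem 1.** *Let $n\le\log\Delta/\log\log\log\Delta$. A randomized algorithm, correct with high probability, finds a solution of (♠) or reports infeasibility in time*
$$\Delta\cdot2^{O\left(\sqrt{n\log\Delta\,\log\log\log\Delta}\right)}.$$
*This is $\Delta^{1+o(1)}$ for $n=o(\log\Delta/\log\log\log\Delta)$.*

The exponent $1$ is optimal, since a single block may have $\Delta$ entries. When there are more scenarios, they can share the quadratic cost.

▶ **Theorem 2.** *For every $n$, a deterministic algorithm finds a solution of (♠) or reports infeasibility in time $\tilde O(n\Delta+\Delta^2+\min\{n,\Delta\}\Delta^{3/2})$.*

This is $\tilde O(\Delta^2)$ for $n\le\sqrt\Delta$. For $n\ge\Delta^{3/2}$ it is $\tilde O(n\Delta)$, which matches the worst-case input size. Our third result shows what improving the exponent $2$ would entail.

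▶ **Theorem 3** (✂). *Let $0<\varepsilon\le1$. Suppose that the feasibility of (♠) with $A=(1)$, $t=2$ and $\|b\|_\infty\le\Delta^2$ can be decided in time $O(\Delta^{2-\varepsilon}n^{O(1)})$. Then the satisfiability of CNF formulas with $\nu$ variables and at most $2^{\nu/\log^2\nu}$ clauses of arbitrary width can be decided in time $2^{(1-\varepsilon/8)\nu+o(\nu)}$. For formulas of polynomial size, the reduction produces only instances with $n\le2^{O((\log\log\Delta)^2)}$.*

Unless polynomial-size CNF-SAT admits such a speed-up, the exponent thus rises from $1$ to $2$ between roughly $\log\Delta$ and $(\log\Delta)^{O(\log\log\Delta)}$ scenarios.

| Scenarios | Bound from [13] | This paper |
|---|---|---|
| $n=o(\log\Delta/\log\log\log\Delta)$ | $\tilde O(\Delta^2)$ | $\Delta^{1+o(1)}$, randomized |
| $n\le\Delta^{1/2}$ | $\tilde O(n\Delta^2)$ | $\tilde O(\Delta^2)$ |
| $\Delta^{1/2}\le n\le\Delta^{3/2}$ | $\tilde O(n\Delta^2)$ | $\tilde O(\min\{n,\Delta\}\Delta^{3/2})$ |
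| $n\ge\Delta^{3/2}$ | $\tilde O(n\Delta^2)$ | $\tilde O(n\Delta)$ |

**Table 1** Running times for the feasibility of (♠).

Theorem 1 follows from a statement about a single block. Write $[\Delta]=\{1,\dots,\Delta\}$, and let $\langle T\rangle$ be the set of nonnegative integer combinations of $T$.

▶ **Theorem 4.** *Let $\emptyset\ne T\subseteq[\Delta]$, let $S=\langle T\rangle$, and let $d\ge1$ be an integer. In deterministic time $\tilde O(\Delta^{1+1/d})$ one can compute*

- *a dimension $e\le d$ and a linear map $\pi:\mathbb Z^e\to\mathbb Z$,*
- *vectors $v_a\in\mathbb Z^e$ with $\pi(v_a)=a$ for all $a\in T$, and*
- *a positive element $\sigma\in S$ with $\sigma=O(\Delta^{1+1/d}\log^2\Delta)$,*

*such that $C=\operatorname{cone}\{v_a:a\in T\}$ and $\hat S=\pi(C\cap\mathbb Z^e)$ satisfy*
$$\sigma+\hat S\subseteq S\subseteq\hat S.\tag{1}$$
*The map $\pi$ and each $v_a$ have encoding length $\log^{O(1)}\Delta$. All implied constants are independent of $d$.*

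For $d=1$, this is essentially the quadratic Frobenius bound used in [13]. Larger $d$ reduces the shift, and Proposition 9 shows that the trade-off is optimal up to the logarithmic factor.

### 1.1 Related Work

The closest work is [13]. Algorithms for general 2-stage programs [4, 8, 16] cover many more instances, but their bounds are superpolynomial in $\Delta$. Treating (♠) as an arbitrary program with $n$ rows gives a dependence of about $\Delta^n$ [14]. Algorithms parameterized by the number of variables [12, 18] are fast only if all blocks have few columns. We know of no earlier $O(\Delta^{2-\varepsilon})$ algorithm for (♠), even with $n=2$.

Bogart, O'Neill and Woods [2] study numerical semigroups that are *exactly* projections of the lattice points of a cone, which they call normalescent. Theorem 4 approximates an arbitrary semigroup by such a projection. Its proof combines two known ideas:

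- Lattice points deep in a cone are nonnegative integer combinations of its generators [1, 4].
- A set with slowly growing sumsets has low rank. Here we follow the work of Tao and Vu on iterated sumsets and dissociated sets [23, 24].

Theorem 3 uses Schuler's width reduction [21] and the Chinese remainder encoding of Stockmeyer and Meyer [22]. Such encodings also appear in hardness proofs for Diophantine approximation [7, 15] and for 2-stage programs [4]. Our additional step is to test about $\Delta^2$ assignments using entries of size only $\Delta$.

A refutation of the Exponential Time Hypothesis has been announced [17]; we have not verified it. We therefore reduce from formulas of unrestricted width and state Theorem 3 as an implication that needs no hypothesis. We are not aware of an algorithm achieving its conclusion.

### 1.2 Overview

Section 2 collects the tools, and Section 3 proves Theorem 4. Section 4 presents both algorithms. A statement carrying the sign (✂) is proved in the appendix.

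## 2 Preliminaries

Logarithms have base $2$, and $\tilde O$ hides powers of $\log(n\Delta)$. Arithmetic on numbers with $O(\log(n\Delta+\|b\|_\infty))$ bits has unit cost. Our algorithms use $\Delta$ only as an upper bound on the entries, so we may assume that it is sufficiently large.

Let $S=\langle T\rangle$ with $\emptyset\ne T\subseteq[\Delta]$. We use three known facts.

- **(F1)** An integer $x\ge\Delta^2$ lies in $S$ if and only if $\gcd(T)$ divides $x$ [3].
- **(F2)** After deterministic preprocessing in time $\tilde O(\Delta)$, membership in $S$ can be tested in constant time [5, Theorem 5.10].
- **(F3)** A representation of a given $x\in S$ can be found in time $\tilde O(\Delta)$ [14].

For positive $\sigma\in S$, the *Apéry set* is
$$\operatorname{Ap}(S,\sigma)=\{x\in S:x-\sigma\notin S\}.$$

▶ **Lemma 5.** *The set $\operatorname{Ap}(S,\sigma)$ has at most $\sigma$ elements and can be listed in time $\tilde O(\Delta+\sigma)$.*

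**Proof.** Since $S+\sigma\subseteq S$, membership in $S$ is monotone along each residue class modulo $\sigma$. The Apéry set consists of the first member of each class that meets $S$. By (F1), this member is less than $\Delta^2+\sigma$. Binary search with (F2) finds it. ◀

We also need integer programming in small dimension.

▶ **Theorem 6** (Reis and Rothvoss [18, Theorem 5]). *Let $K\subseteq\mathbb R^D$ be a convex body that is given by a separation oracle and lies in the ball of radius $r$ about the origin. A randomized algorithm, correct with high probability, finds a point of $K\cap\mathbb Z^D$ or decides that none exists. Its running time is $(\log 2D)^{O(D)}$ times a polynomial in $\log r$.*

For an instance of (♠), let $S_0$ be generated by the entries of $A$, and let $S_i$ be generated by those of $B_i$. By (F3), it suffices to find an integer $z=Ax^{(0)}$ with
$$z\in S_0\qquad\text{and}\qquad b_i-z\in S_i\quad\text{for all }i\in[n].\tag{2}$$
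A block without positive entries determines $z$, which we can then test by (F2). We assume from now on that there is no such block.

## 3 Approximating a Semigroup by a Cone

We first lift the generators to dimension $O(\log\Delta)$. We then factor out short relations until at most $d$ dimensions remain. Because the relations are short, lattice points of the quotient can be lifted back with small error.

**Proof of Theorem 4.**

**Step 1: Lifting the generators.** Choose $c_1,c_2,\ldots\in T$ greedily so that none is a combination of the earlier ones with coefficients in $\{-1,0,1\}$. Suppose this ends with $c=(c_1,\dots,c_\ell)^T$. Then every $a\in T$ has the form
$$a=c^Tu_a\qquad\text{with }u_a\in\{-1,0,1\}^\ell.$$

The subset sums of $c_1,\dots,c_\ell$ are distinct. Otherwise, the last element in the symmetric difference of two subsets with equal sums would be a signed sum of earlier elements. Hence $2^\ell\le\ell\Delta+1$, so $\ell=O(\log\Delta)$.

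To compute $c$ and the $u_a$, maintain an array of all signed sums found so far, with one representation each. The array has length $O(\ell\Delta)$ and is updated $\ell$ times. This takes time $\tilde O(\Delta)$.

**Step 2: Finding short relations.** Put $k=\lceil2\Delta^{1/d}\rceil$. Call $I\subseteq[\ell]$ *free* if the sums $\sum_{i\in I}x_ic_i$ with $x\in\{0,\dots,k\}^I$ are pairwise distinct. Singletons are free, and so are subsets of free sets.

A set of size $d+1$ is not free. Its sums take at most $(d+1)k\Delta+1$ values, whereas
$$(k+1)^{d+1}\ge(k+1)2^d\Delta\ge(k+1)(d+1)\Delta>(d+1)k\Delta+1.$$

Build a maximal free set $I$ greedily, and put $e=|I|\le d$. For each $j\notin I$, two coinciding sums give a vector $r_j\in\mathbb Z^\ell$, supported on $I\cup\{j\}$, with
$$c^Tr_j=0\qquad\text{and}\qquad\|r_j\|_\infty\le k.$$
Its $j$-th entry is nonzero because $I$ is free. The vectors $r_j$ are therefore linearly independent and span a space $V$ of dimension $\ell-e$.

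To test a set for freeness, enumerate its sums until they are exhausted or one repeats. All sums lie in $[0,\ell k\Delta]$, so the $\ell$ tests take time $\tilde O(k\Delta)$.

**Step 3: Taking the quotient.** Using the Hermite normal form [20], compute a unimodular $\ell\times\ell$ matrix whose last $e$ rows are orthogonal to all $r_j$. Let $\Phi$ consist of these rows. Then
$$\Phi\mathbb Z^\ell=\mathbb Z^e\qquad\text{and}\qquad\ker\Phi=V.$$
This computation takes time $\log^{O(1)}\Delta$.

Since $c^T$ vanishes on $V$, there is a linear map $\pi$ with $c^Tx=\pi(\Phi x)$. It is integral on $\mathbb Z^e$ because $\Phi\mathbb Z^\ell=\mathbb Z^e$. Define
$$v_a=\Phi u_a,\qquad\sigma=\ell k\,(c_1+\dots+c_\ell).$$
Then $\pi(v_a)=a$, which gives $S\subseteq\hat S$. Moreover, $\sigma\in S$ and $\sigma\le\ell^2k\Delta=O(\Delta^{1+1/d}\log^2\Delta)$.

**Step 4: Lifting back.** Let $w\in C\cap\mathbb Z^e$. We must show that $\sigma+\pi(w)\in S$. By Carathéodory's theorem, $w=\sum_{a\in T'}\alpha_av_a$ with $\alpha_a\ge0$ and $|T'|\le e$. Put
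$$y=\sum_{a\in T'}(\alpha_a-\lfloor\alpha_a\rfloor)u_a.$$
Then $\|y\|_\infty\le e$, and $\Phi y=w-\sum_{a\in T'}\lfloor\alpha_a\rfloor v_a$ is integral.

Choose $x\in\mathbb Z^\ell$ with $\Phi x=\Phi y$. Then $x-y=\sum_{j\notin I}\kappa_jr_j$ for some real $\kappa_j$. Subtracting $\sum_j\lfloor\kappa_j\rfloor r_j$ from $x$, we may assume that $0\le\kappa_j<1$. Thus
$$\|x\|_\infty\le e+(\ell-e)k\le\ell k.$$
Since $\pi(\Phi y)=\pi(\Phi x)=c^Tx$, we obtain
$$\sigma+\pi(w)=\sum_{a\in T'}\lfloor\alpha_a\rfloor\,a+\sum_{j=1}^{\ell}(x_j+\ell k)\,c_j.$$
All coefficients on the right are nonnegative integers. This proves (1). ◀

## 4 Feasibility

### 4.1 Case Distinction

We begin with the three cases of [13], in a form that serves both algorithms. A *window problem* consists of an integer $0\le L\le\Delta^2$ and functions $\lambda_i(y)=\beta_i\pm y$ for $i=0,\dots,n$. Each function has its own sign and an integer offset $0\le\beta_i\le3\Delta^2$. The task is to find an integer $y\in[0,L]$ with $\lambda_i(y)\in S_i$ for all $i$.

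▶ **Lemma 7** (following [13]). *In time $\tilde O(n\Delta)$, problem (2) reduces to two window problems.*

**Proof.** Let $b^*=\min_ib_i$ and $L=\min\{b^*,\Delta^2\}$. Compute the greatest common divisor $g_i$ of each $S_i$. Every solution satisfies $0\le z\le b^*$.

**Case 1: $z\le L$.** Substitute $z=y$.

**Case 2: $z\ge b^*-L$.** Substitute $z=b^*-y$.

In both cases the offsets are nonnegative. If an offset $\beta_i$ exceeds $3\Delta^2$, subtract a multiple of $g_i$ to bring it into $[2\Delta^2,3\Delta^2]$. By (F1), this does not change the solutions.

**Case 3: $\Delta^2<z<b^*-\Delta^2$.** By (F1), the conditions are $z\equiv0\pmod{g_0}$ and $z\equiv b_i\pmod{g_i}$ for $i\in[n]$. Impose them one at a time. The remaining candidates always form a finite arithmetic progression, which the Euclidean algorithm updates in $O(\log\Delta)$ steps. Once at most one candidate remains, test it directly. ◀

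### 4.2 Algorithm for Few Scenarios

Fix a window problem and a parameter $d$. Apply Theorem 4 to each $S_i$, obtaining $\pi_i$, $C_i$ and $\sigma_i$. Define
$$K=\{(y,w_0,\dots,w_n):0\le y\le L,\ \ w_i\in C_i\text{ and }\pi_i(w_i)=\lambda_i(y)-\sigma_i\text{ for all }i\}.$$
This polyhedron lies in $\mathbb R^D$ with $D\le(n+1)d+1$, however many columns the blocks have.

▶ **Lemma 8.** *The coordinate $y$ of every integer point of $K$ solves the window problem. Conversely, if $y$ is a solution, then $\lambda_i(y)\in\operatorname{Ap}(S_i,\sigma_i)$ for some $i$, or $y$ extends to an integer point of $K$.*

**Proof.** An integer point of $K$ satisfies $\lambda_i(y)\in\sigma_i+\hat S_i\subseteq S_i$ for all $i$.

Now let $y$ be a solution for which no $\lambda_i(y)$ lies in its Apéry set. Then $\lambda_i(y)-\sigma_i\in S_i\subseteq\hat S_i$ for all $i$. This supplies the vectors $w_i$. ◀

**Proof of Theorem 1.** By Lemma 7, it suffices to solve a window problem. We search for both kinds of solution in Lemma 8.

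*The Apéry sets.* List every $\operatorname{Ap}(S_i,\sigma_i)$. Each element determines one value of $y$, which we test against all constraints in time $O(n)$. Including the applications of Theorem 4, this takes time $\tilde O(n^2\Delta^{1+1/d})$.

*The integer points of $K$.* We check the requirements of Theorem 6.

First, $K$ is bounded. If $w_i=\sum_a\alpha_av_a$ with $\alpha_a\ge0$ occurs in a point of $K$, then $\sum_a\alpha_a\le\pi_i(w_i)\le4\Delta^2$. Hence $K$ lies in a ball of radius $r$ with $\log r=\tilde O(1)$.

Second, we need a separation oracle. To separate a point $w$ from $C_i$, solve
$$\min\{h^Tw:\ \|h\|_\infty\le1,\ h^Tv_a\ge0\text{ for all generators }v_a\text{ of }C_i\}.$$
The optimum is zero exactly if $w\in C_i$. Otherwise an optimal $h$ separates. This linear program has $O(\log\Delta)$ variables, and its own separation problem is a scan through at most $\Delta$ vectors. The ellipsoid method [10] solves it in time $\Delta$ times a polynomial in $\log\Delta$ and the encoding length of $w$.

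Third, we need a full-dimensional body. Use the ellipsoid method to test whether $K$ is empty. If it is not, replace it by $K'=K+[-\delta,\delta]^D$, with $\delta$ chosen as follows. By Cramer's rule, $K$ is described by integral inequalities whose coefficients have $\tilde O(1)$ bits. Take $\log(1/\delta)=\tilde O(1)$ so large that points of $K'$ violate each of them by less than $1$. Then $K'$ and $K$ have the same integer points. The equivalence of separation and optimization [10] gives an oracle for $K'$ with polynomial overhead.

Theorem 6 now applies. The total running time is
$$\tilde O\!\left(n^2\Delta^{1+1/d}+(\log2D)^{O(D)}\,\Delta\right).\tag{3}$$
Put $\Lambda=\log\log\log\Delta$ and $d=\lceil\sqrt{\log\Delta/(n\Lambda)}\,\rceil$. Since $n\Lambda\le\log\Delta$, we have $D=O(\sqrt{n\log\Delta/\Lambda})=O(\log\Delta)$. Therefore
$$\Delta^{1/d}\le2^{\sqrt{n\Lambda\log\Delta}}\qquad\text{and}\qquad(\log2D)^{O(D)}=2^{O(D\Lambda)}=2^{O(\sqrt{n\Lambda\log\Delta})}.$$
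The other factors hidden in (3), and $n^2$, are polylogarithmic in $\Delta$. ◀

**Remark.** The recent preprint [12] gives a deterministic single-exponential algorithm for integer programming, and its Appendix E treats separation oracles. With that algorithm in place of Theorem 6, we can take $\Lambda=1$. The running time becomes $\Delta^{1+o(1)}$, deterministically, for all $n=o(\log\Delta)$. None of our theorems depends on this preprint.

### 4.3 Algorithm for Many Scenarios

We describe the excluded values by arithmetic progressions and count them for all scenarios together.

**Proof of Theorem 2.** By Lemma 7, it again suffices to solve a window problem. For each $i$, choose $m_i\in S_i\cap(\Delta/2,\Delta]$, for example a multiple of a generator.

Membership of $\lambda_i(y)$ in $S_i$ is monotone along each residue class of $y$ modulo $m_i$. Within the window, the values that constraint $i$ excludes from such a class are therefore those in some half-line. Call this set a *ray*. Its direction depends only on the sign in $\lambda_i$. Binary search finds all rays in time $\tilde O(n\Delta)$.

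Group the constraints by modulus and sign. In each group, keep only the longest ray of each residue class. This leaves $g\le\min\{n+1,2\Delta\}$ groups and at most $g\Delta$ rays. Each $y$ lies on at most $g$ rays, and it is a solution exactly if it lies on none. We compute the number of rays through every $y$.

Cut the window into $O(\sqrt\Delta)$ intervals, each containing at most $\lceil\Delta^{3/2}\rceil$ integers. For each ray, at most one interval meets its half-line without being contained in it. In that interval, add the ray's $O(\sqrt\Delta)$ points to the counts directly. Over all rays this costs $O(g\Delta^{3/2})$.

Now fix an interval with left endpoint $y_0$, and consider the rays whose half-lines contain it. The number of these rays through $y_0+u$ is the coefficient of $X^u$ in
$$\sum_{G}\frac{P_G(X)}{1-X^{m_G}}.$$
Here $G$ runs over the groups and $m_G$ is the modulus of $G$. The polynomial $P_G$ has one term $X^{(r-y_0)\bmod m_G}$ for each such ray of $G$ with residue $r$.

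Add the fractions along a balanced binary tree. The resulting numerator and denominator have degree at most $g\Delta$, and the denominator has constant term $1$. Expand the first $\lceil\Delta^{3/2}\rceil$ coefficients by Newton iteration. Since all counts are at most $g$, we may work modulo a prime in $(g,2g]$. With fast polynomial arithmetic [9], this takes time $\tilde O(g\Delta+\Delta^{3/2})$ per interval.

The total running time is $\tilde O(n\Delta+g\Delta^{3/2}+\Delta^2)$. ◀

## 5 Conclusion

Apart from $\tilde O(\Delta^{1+1/d})$ exceptional values, a block of (♠) can be described by $d$ integer variables in a cone. This makes feasibility almost linear for an almost logarithmic number of scenarios. With $(\log\Delta)^{O(\log\log\Delta)}$ scenarios, a truly subquadratic algorithm would already speed up polynomial-size CNF-SAT exponentially.

We have not located the transition between these two ranges. We also leave open whether time $\tilde O(n\Delta+\Delta^2)$ is possible for $\sqrt\Delta<n<\Delta^{3/2}$.

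## References

1. I. Aliev and M. Henk. Feasibility of integer knapsacks. *SIAM J. Optim.* 20, 2010.
2. T. Bogart, C. O'Neill and K. Woods. Numerical semigroups via projections and via quotients. arXiv:2306.11564, 2023.
3. A. Brauer. On a problem of partitions. *Amer. J. Math.* 64, 1942.
4. J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. *SODA*, 2024.
5. M. Deng, X. Mao and Z. Zhong. On problems related to unbounded SubsetSum: A unified combinatorial approach. *SODA*, 2023. Numbering as in arXiv:2202.13484.
6. A. Dhar, T. Randolph and K. Węgrzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311, 2026.
7. F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. *APPROX-RANDOM*, 2009.
8. F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.
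9. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, 2013.
10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. A. E. Ingham. On the difference between consecutive primes. *Quart. J. Math.* 8, 1937.
12. *Integer programming in deterministic singly exponential time*. Preprint, arXiv:2612.22721, 2026.
13. K. Jansen, L. Pirotton, M. Tutas and C. Wambsganz. A parameterized algorithm for 2-stage stochastic IPs with one row. Bericht Nr. 2503, Universität Kiel, 2025.
14. K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Math. Oper. Res.* 48, 2023.
15. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14, 1985.
16. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
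17. OpenAI. The exponential time hypothesis is false. As cited in [6].
18. V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. *FOCS*, 2023. Numbering as in arXiv:2303.14605.
19. J. C. Rosales and P. A. García-Sánchez. *Numerical Semigroups*. Springer, 2009.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54, 2005.
22. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
23. T. Tao and V. Vu. John-type theorems for generalized arithmetic progressions and iterated sumsets. *Adv. Math.* 219, 2008.
24. T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.

## A Optimality of the Shift

▶ **Proposition 9.** *For every $d$, there are arbitrarily large $\Delta$ and sets $T\subseteq[\Delta]$ with the following property. Whenever $e\le d$, a linear map $\pi:\mathbb Z^e\to\mathbb Z$, vectors $v_a\in\mathbb Z^e$ with $\pi(v_a)=a$, and a number $\sigma$ satisfy (1), we have $\sigma\ge\Delta^{1+1/d}/16$.*

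**Proof.** Let $k\ge8(d+1)$ be even. Take $T=\{a_0,\dots,a_d\}$ with $a_0=k^d$ and $a_j=k^d+k^{j-1}$ for $j\in[d]$. Then $\Delta=a_d\le2k^d$.

Every integer relation $\sum_jr_ja_j=0$ with $\|r\|_\infty<k$ is trivial. Indeed, $\sum_{j\ge1}r_jk^{j-1}$ is a multiple of $k^d$ of absolute value less than $k^d$, so it vanishes. Reducing modulo $k$ repeatedly gives $r_1=\dots=r_d=0$, and hence $r_0=0$.

The $d+1$ vectors $v_{a_j}$ are linearly dependent. Choose a real dependence $\sum_j\alpha_jv_{a_j}=0$ with $\|\alpha\|_\infty=k/2$, and put $x_j=\lceil\alpha_j\rceil$. Then $\|x\|_\infty=k/2$, and
$$w=\sum_jx_jv_{a_j}=\sum_j(x_j-\alpha_j)v_{a_j}$$
lies in $C\cap\mathbb Z^e$ and satisfies $\pi(w)\le(d+1)\Delta$.

By (1), both $\sigma$ and $\sigma+\pi(w)$ lie in $S$. Let $y$ and $y'$ be coefficient vectors representing them. Their entries lie in $[0,\sigma/k^d+2(d+1)]$, and $x+y-y'$ is an integer relation. If $\sigma/k^d+2(d+1)<k/2$, this relation is nonzero and has norm less than $k$, which is impossible. Thus $\sigma\ge k^{d+1}/4\ge\Delta^{1+1/d}/16$. ◀

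## B Lower Bound

For a real number $x$, let $\{x\}$ be its fractional part and $\|x\|$ its distance to the nearest integer.

A scenario with two columns can exclude the values of $z$ for which $\theta z$ falls in a prescribed arc modulo $1$. This works provided that $\theta$ is not too close to a fraction with small denominator. The proof uses the classical description of a two-generator semigroup by a modular inequality [19].

▶ **Lemma 10.** *Let $N\ge\Delta\ge2$ be integers with $\Delta$ even. Let $\theta,\varphi,\rho,\gamma$ be rational with $0<\gamma\le\rho\le\frac12-\gamma$. Suppose that*
$$\|m\theta\|>2/\Delta\qquad\text{for all integers }1\le m\le5N/(\gamma\Delta).\tag{4}$$
*With $O(\Delta)$ arithmetic operations, one can find $m,m'\in[\Delta]$ and an integer $0\le b\le\Delta^2$ such that every integer $0\le z<N$ satisfies*
$$\begin{aligned}\|\theta z-\varphi\|\ge\rho+\gamma&\ \Longrightarrow\ b-z\in\langle m,m'\rangle,\\ \|\theta z-\varphi\|\le\rho-\gamma&\ \Longrightarrow\ b-z\notin\langle m,m'\rangle.\end{aligned}$$

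**Proof.** Dirichlet's approximation theorem gives coprime $u,m$ with $1\le m\le\Delta/2$ and $|m\theta-u|\le2/\Delta$. By (4), the number $\tau=N/(m\Delta)$ is less than $\gamma/5$. Also $1/m\le\tau$.

Choose $m'\in(\Delta/2,\Delta]$ with $um'\equiv1\pmod m$. For an integer $y$, the least $j\ge0$ with $jm'\equiv y\pmod m$ is $j=m\{uy/m\}$. Hence
$$y\in\langle m,m'\rangle\iff\{uy/m\}\le y/(mm').\tag{5}$$

Among the $m$ integers in $[(1-2\rho)mm',(1-2\rho)mm'+m)$, choose $b$ with $\|ub/m-(\varphi-\rho)\|\le1/m$. This is possible because $u$ and $m$ are coprime. All three choices can be made by trying $O(\Delta)$ values.

For $y=b-z$ with $0\le z<N$, we have
$$\frac{uy}m\equiv\varphi-\theta z-\rho+e_1\pmod1,\qquad\frac y{mm'}=1-2\rho+e_2,$$
where $|e_1|\le1/m+2N/(m\Delta)\le3\tau$ and $|e_2|\le N/(mm')\le2\tau$. In particular, $|e_1|+|e_2|<\gamma$.

If $\|\theta z-\varphi\|\ge\rho+\gamma$, then $\{\varphi-\theta z-\rho\}$ lies in $[\gamma,1-2\rho-\gamma]$. If $\|\theta z-\varphi\|\le\rho-\gamma$, it lies in $[1-2\rho+\gamma,1-\gamma]$. Adding $e_1$ does not cross an integer in either case. The inequality in (5) therefore holds in the first case and fails in the second. ◀

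**Proof of Theorem 3.** Consider a formula with $\nu$ variables and $\mu\le2^{\nu/\log^2\nu}$ clauses. We may assume that $\nu$ is large and that no clause mentions a variable twice.

**Step 1: Reducing the width.** Put $k=\lceil8\log(\mu+1)/\varepsilon\rceil$. Following [21], branch whenever a clause has more than $k$ literals. In one branch, keep only its first $k$ literals. In the other, set those literals to false and simplify.

A path takes the first kind of branch at most $\mu$ times and the second at most $r=\lfloor\nu/k\rfloor$ times. The number of leaves is thus at most
$$\binom{\mu+r}{r}\le(\mu+1)^r\le2^{\varepsilon\nu/8}.$$
The formula is satisfiable exactly if some leaf formula is. Discard the leaves containing an empty clause. It remains to solve each other leaf in time $2^{(1-\varepsilon/4)\nu+o(\nu)}$.

**Step 2: Encoding by incongruences.** Split the $\nu$ variables into groups of $h=\lceil2\log\nu\rceil$, the last possibly smaller. Give each group its own prime $p\in(2^h,2^{h+1})$. The product $M$ of these primes is $2^{\nu+o(\nu)}$.

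An integer $x$ encodes an assignment: the group with prime $p$ receives the lowest bits of $x\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $x\in[0,M)$.

Whether a clause is falsified depends only on $x$ modulo the product of the primes of its groups. This product is at most $P=2^{k(h+1)}$. Hence $x$ encodes a satisfying assignment exactly if it obeys a list of incongruences
$$x\not\equiv a_j\pmod{q_j},\qquad j=1,\dots,R,\tag{6}$$
where $2\le q_j\le P$ and $R\le\mu P$. Both $P$ and $R$ are at most $2^{o(\nu)}$.

**Step 3: Replacing incongruences by arcs.** Put $\gamma=1/(6P)$ and $X=6PM$. By [11], the interval $[X,X+X^{2/3}]$ contains a prime $N$. Sieving finds it in time $\tilde O(X^{2/3})$. Note that $N=2^{\nu+o(\nu)}$. Define
$$(\xi_0,\varphi_0,\rho_0)=\left(1,\tfrac12,\tfrac12-2\gamma\right),\qquad(\xi_j,\varphi_j,\rho_j)=\left(\lfloor N/q_j\rfloor,\ a_j/q_j,\ 4\gamma\right)\quad(j\in[R]),$$
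and put $\delta_j(x)=\|\xi_jx/N-\varphi_j\|$. For $j\ge1$, we have $|\xi_jx/N-x/q_j|\le|x|/N$. We claim:

- **(a)** If $x\in[0,M)$ satisfies (6), then $\delta_j(x)\ge\rho_j+\gamma$ for all $j\ge0$.
- **(b)** If $|x|\le N/2$ and $\delta_j(x)>\rho_j-\gamma$ for all $j\ge0$, then $x$ satisfies (6).

In (a), we have $0\le x/N\le\gamma$. Thus $\delta_0(x)\ge\frac12-\gamma$, and $\delta_j(x)\ge1/P-\gamma=5\gamma$ for $j\ge1$.

In (b), the condition for $j=0$ gives $|x|/N<3\gamma$. If $x\equiv a_j\pmod{q_j}$, then $\delta_j(x)<3\gamma=\rho_j-\gamma$, a contradiction.

**Step 4: Avoiding small denominators.** The numbers $\xi_j/N$ need not satisfy (4), so we multiply them all by a common factor. Put
$$\Delta=2\lceil N^{1/2+\varepsilon/8}\rceil.$$
For large $\nu$, we have $5/\gamma<\Delta\le N$.

Call $\omega\in[N-1]$ *bad* if some $\theta_j=\omega\xi_j/N$ violates (4). This means that
$$\omega m\xi_j\equiv i\pmod N$$
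for some $j$, some $1\le m\le5N/(\gamma\Delta)$ and some $|i|\le2N/\Delta$. The factors $\omega$, $m$ and $\xi_j$ are invertible modulo the prime $N$. Hence $i\ne0$, and each triple $(j,m,i)$ determines one $\omega$. The number of triples is at most
$$\frac{20(R+1)N^2}{\gamma\Delta^2}\le N^{1-\varepsilon/4+o(1)}<N-1.$$
List all bad values and choose an $\omega$ that is not bad.

**Step 5: Building the instance.** Take $A=(1)$. One scenario has block $(1,\Delta)$ and right-hand side $N-1\le\Delta^2$. It requires exactly that $0\le z<N$, and it makes $\Delta$ the largest entry. For each $j=0,\dots,R$, add the scenario with block $(m,m')$ and right-hand side $b$ that Lemma 10 provides for $(\theta_j,\varphi_j,\rho_j)$.

If $x\equiv\omega z\pmod N$, then $\|\theta_jz-\varphi_j\|=\delta_j(x)$. Suppose some $x\in[0,M)$ satisfies (6). By (a) and Lemma 10, the value $z=\omega^{-1}x\bmod N$ is feasible. Conversely, suppose $z$ is feasible, and take $x\equiv\omega z\pmod N$ with $|x|\le N/2$. By Lemma 10 and (b), this $x$ satisfies (6). So the instance is feasible exactly if the leaf formula is satisfiable.

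The instance has $n=R+2=2^{o(\nu)}$ scenarios. Since $\varepsilon\le1$, its construction takes time $N^{1-\varepsilon/4+o(1)}$. The assumed algorithm decides it within the same bound, because
$$\left(\tfrac12+\tfrac\varepsilon8\right)(2-\varepsilon)\le1-\tfrac\varepsilon4.$$
Summing over the leaves gives time $2^{(1-\varepsilon/8)\nu+o(\nu)}$.

Finally, if $\mu=\nu^{O(1)}$, then $k$ and $h$ are $O(\log\nu)$, so $n\le2^{O(\log^2\nu)}$. As $\log\Delta=\Theta(\nu)$, this is $2^{O((\log\log\Delta)^2)}$. ◀
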